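# A Short Completeness Proof for the Weighted Modal Logic of Fuzzy Formal Contexts, with a Corrected Axiomatization of Its Two Fragments

Claude

*Autonomous unpublished manuscript*

**Abstract.** Howlader and Liau state that the necessity fragment **2WKB** of their two-sorted weighted modal logic is *sound* and *complete* over all fuzzy context models, for sets of formulas with finitely many degrees. We give a short proof of completeness under the same hypothesis. The canonical incidence relation is given by an explicit formula, and the truth lemma treats strict and non-strict modalities together. The proof never uses the strict symmetry axiom. In fact, that axiom is not valid, so the soundness half of the original statement is false. Deleting it gives a system that is sound and, for finitely many degrees, complete. The same holds for the *sufficiency* fragment once its strict symmetry axiom is deleted and a double negation axiom is added.

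**Keywords:** weighted modal logic · fuzzy formal context · possibility theory · canonical model

## 1 Introduction

Formal concept analysis describes data by a set of objects, a set of attributes, and an incidence relation between them [5]. Its basic operators turn sets of objects into sets of attributes and back, so they can be read as the modalities of a two-sorted language. For crisp incidence relations, this reading leads to the necessity logic **KB** and the sufficiency logic **KF** [7].

When incidence is a matter of degree, the same operators become measures of possibility theory [3]. Howlader and Liau [6] combined this observation with the quantitative modal logic of Liau and Lin [8]. In their language, $[c]\alpha$ and $[c^+]\alpha$ say that the necessity of $\alpha$ is at least $c$ and greater than $c$, respectively. Their main result [6, Theorem 3] asserts that provability in a system **2WKB** coincides with local consequence over all fuzzy context models. The set of premises may be infinite, but only finitely many degrees may occur.

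The only earlier proof known to us is the one in [6]. It attaches two families of sets, strict and non-strict, to each maximally consistent set, and proves a symmetry lemma for each family. It then specifies the canonical relation by constraints, solves the constraints by a case analysis in a model existence lemma, and proves the truth lemma for each kind of modality.

In this paper, we turn the weights into numbers instead. Each point of the model carries a small $t>0$ and reads $c^+$ as $c+t$. The incidence relation can then be written down as one minus a maximum. No model existence lemma is needed, symmetry is reduced to one inequality, and one argument covers both kinds of modality.

The statement also needs a correction. The axiom $(\mathrm B_{[c^+]})$ of **2WKB** is invalid for every $c$, and at $c=1$ it makes the system inconsistent (Example 1). Hence the soundness half of [6, Theorem 3] cannot be proved as printed. We prove the full equivalence for the system without this axiom, keeping the language, the class of models, and the hypothesis on degrees unchanged. Since this system is weaker, the completeness half of [6, Theorem 3] follows, whether or not the instance $c=1$ is excluded.

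Several ingredients come from earlier work. Maximally consistent sets and the use of axiom B to reverse a canonical relation are standard [1]. Defining a graded canonical relation by an extremum over formulas is familiar from many-valued modal logic [4, 2]. Logics of metric spaces distinguish attained from limit distances, and obtain the latter from copies of a point at converging distances [10, 9]. Our parameter $t$ is a simple form of that device. The translation between the two fragments is taken from [6, 7].

Section 2 recalls fuzzy contexts and their measures. Section 3 presents the logic and settles soundness. Section 4 proves the completeness theorems, and Section 5 concludes. Two appendices examine the original systems with the instance $c=1$ excluded.

## 2 Preliminaries

A *fuzzy formal context* is a triple $(G,M,\tilde I)$, where $G$ and $M$ are nonempty sets, taken to be disjoint, and $\tilde I:G\times M\to[0,1]$. To treat the two domains alike, we write
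$$d(g,m)=d(m,g)=1-\tilde I(g,m).$$

**Definition 1.** Let $w$ belong to one domain and let $X$ be a subset of the other. The *necessity* and the *guaranteed possibility* of $X$ at $w$ are
$$N_w(X)=\inf_{u\notin X}d(w,u),\qquad \triangle_w(X)=\inf_{u\in X}\,(1-d(w,u)),$$
where $u$ ranges over the other domain and $\inf\emptyset=1$.

A *weight* is a symbol $c$ or $c^+$ with $c\in[0,1]$, and $c$ is called its *degree*. We use $a,b$ for weights and $c,e$ for degrees. Weights are linearly ordered by degree, with ties broken by $c\prec c^+$. A number $z$ *meets* $c$ if $z\ge c$, and it *meets* $c^+$ if $z>c$.

## 3 Two-sorted Weighted Modal Logic

We use the syntax and semantics of [6]. There are two sorts, each with a nonempty set of propositional symbols. The formulas of each sort are closed under $\neg$ and $\wedge$, and the other Boolean connectives, $\top$, and $\bot$ are abbreviations. If $\alpha$ is a formula and $a$ is a weight, then $[a]\alpha$ and $[\![a]\!]\alpha$ are formulas of the opposite sort. We omit the subscripts $\mathbf o$ and $\mathbf p$ of [6], since the sort of $\alpha$ determines them. The *necessity fragment* uses only the modalities $[a]$, and the *sufficiency fragment* uses only $[\![a]\!]$.

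A *fuzzy context model* $\mathfrak M=(G,M,\tilde I,v)$ is a fuzzy formal context with a valuation $v$, which assigns subsets of $G$ to symbols of the first sort and subsets of $M$ to symbols of the second. The Boolean connectives are classical. Writing $|\alpha|$ for the truth set of $\alpha$, the modal clauses are:

- $\mathfrak M,w\models[a]\alpha$ iff $N_w(|\alpha|)$ meets $a$;
- $\mathfrak M,w\models[\![a]\!]\alpha$ iff $\triangle_w(|\alpha|)$ meets $a$.

For a set $\Gamma\cup\{\phi\}$ of formulas of one sort, $\Gamma\models\phi$ means that, in every model, $\phi$ holds at each point where all of $\Gamma$ holds. Given an axiomatic system, $\Gamma\vdash\phi$ means that $\bigwedge\Gamma_0\to\phi$ is a theorem for some finite $\Gamma_0\subseteq\Gamma$. The set $\Gamma$ is *consistent* if $\Gamma\nvdash\bot$.

Figure 1 gives our system for the necessity fragment.

> 1. Axioms, in both sorts and for all weights $a$ and degrees $c,e$:
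>    - (PL) propositional tautologies
>    - (K) $[a](\alpha\to\beta)\to([a]\alpha\to[a]\beta)$
>    - (B) $\alpha\to[c]\neg[c]\neg\alpha$
>    - (Bookkeeping) $[c]\alpha\to[e^+]\alpha$ for $c>e$; $\quad[c^+]\alpha\to[c]\alpha$; $\quad\neg[1^+]\alpha$; $\quad[0]\alpha$
> 2. Inference rules:
>    - (MP) from $\alpha$ and $\alpha\to\beta$, infer $\beta$
>    - (UG) from $\alpha$, infer $[1]\alpha$
>
> **Fig. 1.** The axiomatic system $\mathbf{2WKB}^\circ$

With its dual modalities unfolded, the system **2WKB** of [6] is $\mathbf{2WKB}^\circ$ together with the *strict symmetry axiom*
$$(\mathrm B_{[c^+]})\qquad \alpha\to[c^+]\neg[c^+]\neg\alpha .$$

We will use two immediate properties of $\mathbf{2WKB}^\circ$.

- **(P1)** If $b\succeq a$, then $\vdash[b]\alpha\to[a]\alpha$. This follows by chaining (Bookkeeping) axioms.
- **(P2)** If $a\ne1^+$ and $\Sigma\vdash\alpha$, then $\{[a]\beta\mid\beta\in\Sigma\}\vdash[a]\alpha$. Indeed, (UG) and (P1) give necessitation for $[a]$, and (K) distributes $[a]$ over implications.

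**Theorem 1.** $\mathbf{2WKB}^\circ$ is sound over all fuzzy context models: $\Gamma\vdash\phi$ implies $\Gamma\models\phi$.

PROOF. A point falsifying $\beta$ falsifies $\alpha\to\beta$ or $\alpha$. Hence $N_w(|\beta|)\ge\min\{N_w(|\alpha\to\beta|),N_w(|\alpha|)\}$, which gives (K).

For (B), let $\alpha$ hold at $w$. Every $u$ satisfying $[c]\neg\alpha$ has $d(w,u)\ge N_u(|\neg\alpha|)\ge c$. Taking the infimum over these $u$ gives $N_w(|\neg[c]\neg\alpha|)\ge c$.

The (Bookkeeping) axioms hold because $N_w$ takes values in $[0,1]$, and (UG) preserves validity because $\inf\emptyset=1$. The cases (PL) and (MP) are clear. ⊣

The argument for (B) does not extend to $c^+$, since an infimum of numbers greater than $c$ may equal $c$.

**Example 1.** For $c<1$, take $G=\{g\}$, $M=(c,1]$, and $d(g,m)=m$. Every $m\in M$ has $N_m(\emptyset)=m>c$, so $\neg[c^+]\neg\top$ holds nowhere in $M$. But $N_g(\emptyset)=\inf M=c$. Thus the instance $\top\to[c^+]\neg[c^+]\neg\top$ of $(\mathrm B_{[c^+]})$ is false at $g$.

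For $c=1$, the same instance is false everywhere. Together with the axiom $\neg[1^+]\alpha$, it yields a proof of $\bot$ in **2WKB**.

## 4 Completeness of the Necessity and Sufficiency Fragments

### 4.1 The system $\mathbf{2WKB}^\circ$

In this subsection, all formulas belong to the necessity fragment, and $\vdash$ refers to $\mathbf{2WKB}^\circ$.

**Theorem 2.** Let $\Gamma\cup\{\phi\}$ be a set of formulas of one sort in which only finitely many degrees occur. Then $\Gamma\vdash\phi$ iff $\Gamma\models\phi$.

PROOF. One direction is Theorem 1. For the other, let $D$ consist of $0$, $1$, and the degrees occurring in $\Gamma\cup\{\phi\}$. If $\Gamma\nvdash\phi$, Lindenbaum's lemma extends $\Gamma\cup\{\neg\phi\}$ to a maximally consistent set $x$. By the Truth Lemma below, each point $(x,t)$ of the model $\mathfrak M_D$ satisfies $\Gamma$ and falsifies $\phi$. ⊣

It remains to construct $\mathfrak M_D$. Let $\eta$ be the least distance between two distinct members of $D$, and put $T=(0,\eta)$. A *$D$-weight* is a weight whose degree lies in $D$. For $t\in T$, we give it a numerical value by
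$$c(t)=c,\qquad c^+(t)=c+t .$$
Since $0<t<\eta$, any two $D$-weights satisfy
$$b(t)\text{ meets }a\quad\text{iff}\quad b\succeq a. \tag{1}$$

For maximally consistent sets $x,y$ of opposite sorts, put
$$\delta_t(x,y)=\max\{\,a(t)\mid a\text{ is a $D$-weight, and }[a]\alpha\in x\text{ for some }\alpha\notin y\,\}.$$
The set on the right is finite. It contains $0$ because $[0]\bot\in x$, and it lies in $[0,1]$ because no formula $[1^+]\alpha$ belongs to $x$.

**Definition 2.** In the model $\mathfrak M_D$, the domain of each sort consists of the pairs $(x,t)$, where $x$ is a maximally consistent set of that sort and $t\in T$. A symbol $p$ holds at $(x,t)$ iff $p\in x$. The incidence relation is $\tilde I=1-d$, where
$$d\big((x,t),(y,r)\big)=\max\{\delta_t(x,y),\ \delta_r(y,x)\}.$$

Both domains are nonempty, since the system is consistent by Theorem 1. Axiom (B) is used only in the next lemma.

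**Lemma 1.** For maximally consistent sets $x,y$ of opposite sorts and $t,r\in T$, we have $\delta_r(y,x)\le\delta_t(x,y)+r$.

PROOF. Write $\delta_r(y,x)=b(r)$, where $b$ is a $D$-weight, $[b]\beta\in y$, and $\beta\notin x$. Let $c$ be the degree of $b$, and put $\alpha=\neg[c]\neg\neg\beta$. Since $\neg\beta\in x$, axiom (B) gives $[c]\alpha\in x$. Since $[b]\beta\in y$, (P1) and (P2) give $\alpha\notin y$. Therefore $\delta_t(x,y)\ge c\ge b(r)-r$. ⊣

**Lemma 2 (Truth Lemma).** If all degrees occurring in $\phi$ lie in $D$, then for every point $(x,t)$ of the sort of $\phi$,
$$\mathfrak M_D,(x,t)\models\phi\quad\text{iff}\quad\phi\in x .$$

PROOF. We use induction on $\phi$, for both sorts at once. The atomic and Boolean cases are immediate, so let $\phi=[a]\alpha$. We may assume $a\neq1^+$, since otherwise both sides are false.

By the induction hypothesis, $(y,r)$ falsifies $\alpha$ iff $\alpha\notin y$. By Lemma 1, $d((x,t),(y,r))$ lies between $\delta_t(x,y)$ and $\delta_t(x,y)+r$. As $r$ can be arbitrarily small,
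$$N_{(x,t)}(|\alpha|)=\inf\{\delta_t(x,y)\mid\alpha\notin y\}. \tag{2}$$

Suppose that $[a]\alpha\in x$. Then every term in (2) is at least $a(t)$. So is the infimum, even when there are no terms, because $a(t)\le1$. Hence it meets $a$.

Suppose that $[a]\alpha\notin x$. By (P2), the set $\{\beta\mid[a]\beta\in x\}\cup\{\neg\alpha\}$ is consistent, so it extends to a maximally consistent set $y$. Write $\delta_t(x,y)=b(t)$, where $b$ is a $D$-weight, $[b]\beta\in x$, and $\beta\notin y$. The choice of $y$ gives $[a]\beta\notin x$, and so $b\prec a$ by (P1). By (1), the term $\delta_t(x,y)$ does not meet $a$. Hence neither does the infimum in (2). ⊣

This completes the proof of Theorem 2. Adding axioms preserves provability, so we also obtain the completeness assertion of [6, Theorem 3].

**Corollary 1.** If only finitely many degrees occur in $\Gamma\cup\{\phi\}$ and $\Gamma\models\phi$, then $\phi$ is provable from $\Gamma$ in **2WKB**, by a proof that does not use $(\mathrm B_{[c^+]})$.

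One may prefer to keep $(\mathrm B_{[c^+]})$ for $c<1$ and restrict the models instead. Appendix A shows that the same construction, with a single value of $t$, covers this choice.

### 4.2 The system $\mathbf{2WKF}^\circ$

For the sufficiency fragment, let $\mathbf{2WKF}^\circ$ consist of (PL), (MP), the (Bookkeeping) axioms with $[\![\cdot]\!]$ in place of $[\cdot]$, and the following:

- (K′) $[\![a]\!](\alpha\wedge\neg\beta)\to([\![a]\!]\neg\alpha\to[\![a]\!]\neg\beta)$
- (B′) $\alpha\to[\![c]\!][\![c]\!]\alpha$
- (DN) $[\![a]\!]\alpha\equiv[\![a]\!]\neg\neg\alpha$
- (UG′) from $\neg\alpha$, infer $[\![1]\!]\alpha$.

This differs from **2WKF** of [6, Theorem 4] in two ways. First, we omit the axiom $\alpha\to[\![c^+]\!][\![c^+]\!]\alpha$. For $c=1$ it leads to inconsistency. For $c<1$ its instance $\alpha=\top$ fails at $g$ in Example 1, if we take $\tilde I(g,m)=m$ there. Second, we add (DN), which Appendix B shows to be needed.

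**Theorem 3.** Let $\Gamma\cup\{\phi\}$ be a set of sufficiency formulas of one sort in which only finitely many degrees occur. Then $\Gamma\vdash\phi$ in $\mathbf{2WKF}^\circ$ iff $\Gamma\models\phi$.

PROOF. Let $\rho$ and $\tau$ be the translations between the two fragments that fix propositional symbols, commute with $\neg$ and $\wedge$, and satisfy
$$\rho([\![a]\!]\alpha)=[a]\neg\rho(\alpha),\qquad\tau([a]\alpha)=[\![a]\!]\neg\tau(\alpha).$$

1. Let $\overline{\mathfrak M}$ be $\mathfrak M$ with $\tilde I$ replaced by $1-\tilde I$. The guaranteed possibility of a set in $\mathfrak M$ is the necessity of its complement in $\overline{\mathfrak M}$. By induction, $\mathfrak M,w\models\alpha$ iff $\overline{\mathfrak M},w\models\rho(\alpha)$. Hence $\Gamma\models\phi$ iff $\rho(\Gamma)\models\rho(\phi)$.

2. Up to replacing subformulas by tautologically equivalent ones, $\rho$ sends each axiom of $\mathbf{2WKF}^\circ$ to an axiom of $\mathbf{2WKB}^\circ$, with (DN) becoming a tautology. So the axioms are valid by step 1 and Theorem 1. The rule (UG′) preserves validity because $\triangle_w(\emptyset)=1$. This proves soundness.

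3. Provable equivalents are interchangeable in $\mathbf{2WKF}^\circ$. It suffices to show that $\vdash\beta\to\alpha$ implies $\vdash[\![a]\!]\alpha\to[\![a]\!]\beta$. For $a=1^+$, use the axiom $\neg[\![1^+]\!]\alpha$. Otherwise, (UG′) and (Bookkeeping) give $\vdash[\![a]\!](\neg\alpha\wedge\neg\neg\beta)$. Then (K′) gives $\vdash[\![a]\!]\neg\neg\alpha\to[\![a]\!]\neg\neg\beta$, and (DN) removes the double negations.

4. By step 3, $\vdash\alpha\equiv\tau\rho(\alpha)$, and $\tau$ sends each axiom of $\mathbf{2WKB}^\circ$ to a provable equivalent of the corresponding axiom of $\mathbf{2WKF}^\circ$. The translation respects (MP). It also respects (UG), since from $\tau(\alpha)$ we obtain $\neg\neg\tau(\alpha)$ and then $[\![1]\!]\neg\tau(\alpha)$. Thus $\tau$ preserves provability.

Now suppose that $\Gamma\models\phi$. Step 1 and Theorem 2 give $\rho(\Gamma)\vdash\rho(\phi)$ in $\mathbf{2WKB}^\circ$. Step 4 then gives $\tau\rho(\Gamma)\vdash\tau\rho(\phi)$, and hence $\Gamma\vdash\phi$, in $\mathbf{2WKF}^\circ$. ⊣

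## 5 Concluding Remarks

For finitely many degrees, reading $c^+$ as $c+t$ reduces completeness of the necessity fragment to an explicit model, one inequality, and the truth lemma. Letting $t$ vary from point to point removes the need for the invalid strict symmetry axiom. Some limiting device is unavoidable here: by Example 1 and Proposition 1 below, there are satisfiable formulas whose models all have infinitely many incidence values.

We have not addressed completeness of the logics **2WML** and **2WBML** of [6], in which the two kinds of modality occur together. Example 1 applies to them as well, so their strict symmetry axioms must be removed before that question is taken up over all models.

## Appendix A. Strict Symmetry and Finite-valued Models

Call a model *finite-valued* if $\tilde I$ has finite range. Let $\mathbf{2WKB}^{<1}$ be $\mathbf{2WKB}^\circ$ together with $(\mathrm B_{[c^+]})$ for all $c<1$.

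**Proposition 1.** Let $\Gamma\cup\{\phi\}$ be a set of necessity formulas of one sort in which only finitely many degrees occur. Then $\Gamma\vdash\phi$ in $\mathbf{2WKB}^{<1}$ iff $\phi$ is a local consequence of $\Gamma$ over finite-valued models.

PROOF. For $c<1$, a finite subset of $(c,1]$, possibly empty, has infimum greater than $c$. So the argument for (B) in Theorem 1 proves $(\mathrm B_{[c^+]})$ in finite-valued models. This gives soundness.

For completeness, use the maximally consistent sets of $\mathbf{2WKB}^{<1}$ in Definition 2, and replace $T$ by $\{t\}$ with $t=\eta/2$. The resulting model is finite-valued. The symmetry axiom is now available for every weight $b\ne1^+$, so in the proof of Lemma 1 we can take $\alpha=\neg[b]\neg\neg\beta$. Then $[b]\alpha\in x$ and $\alpha\notin y$, whence $\delta_t(y,x)\le\delta_t(x,y)$. Thus $d((x,t),(y,t))=\delta_t(x,y)$, and (2) holds without passing to a limit. The rest of the proofs of Lemma 2 and Theorem 2 is unchanged. ⊣

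## Appendix B. Independence of the Double Negation Axiom

**Proposition 2.** Let $p$ be a propositional symbol. The valid formula $[\![1]\!]\neg\neg p\to[\![1]\!]p$ is not provable in $\mathbf{2WKF}^\circ$ without (DN), even if $\alpha\to[\![c^+]\!][\![c^+]\!]\alpha$ is added for all $c<1$.

PROOF. Evaluate formulas in finite models, with one change to the semantics: for this particular symbol $p$ and every weight $a\neq0$, declare $[\![a]\!]p$ false everywhere. All other formulas are evaluated from their immediate subformulas by the usual clauses. We check that every theorem holds at every point of every such model.

- (PL) and (MP) are unaffected.
- (K′) holds as usual, because none of its three displayed modalities has the argument $p$.
- The (Bookkeeping) axioms hold as usual when their argument is not $p$. When it is $p$, both implications have false antecedents, while $\neg[\![1^+]\!]p$ and $[\![0]\!]p$ are true.
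- Let $a\ne1^+$ and let $\alpha$ hold at $w$. If $u$ satisfies $[\![a]\!]\alpha$, then $\triangle_u(|\alpha|)$ meets $a$, and so does $1-d(w,u)$. The model is finite and $[\![a]\!]\alpha$ is not the symbol $p$, so $[\![a]\!][\![a]\!]\alpha$ holds at $w$.
- If $\neg\alpha$ holds everywhere in all these models, then $\alpha$ is not $p$. So $[\![1]\!]\alpha$ holds everywhere by the usual clause, which verifies (UG′).

However, when $v(p)=\emptyset$, the formula $[\![1]\!]\neg\neg p$ is true and $[\![1]\!]p$ is false. ⊣
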